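\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Blockchain Systems with Oldest-First Gossip\\ Need Not Have a Critical Block Arrival Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the blockchain model of Gopalan, Sankararaman, Walid and Vishwanath, blocks are mined at uniformly random peers of a network, and each peer repeatedly sends a random neighbor the oldest block that the neighbor lacks. They bound a critical block arrival rate, below which the system is stable and above which it is unstable.

We show that such a rate need not exist, even with Poisson arrivals and unit bandwidth on an unweighted network. For arbitrarily large $N$, we construct networks on $N$ peers that are transient at one arrival rate and positive recurrent at a rate $N^c$ times larger, where $c>0$ is an absolute constant. Lower and upper bounds on the stability region must therefore be a polynomial factor apart on some networks. In the same example, the longest-chain rule confirms infinitely many blocks at the larger rate and, with positive probability, only finitely many at the smaller one. More generally, stability can be prescribed along a geometric progression of order $\log N$ rates. The networks are specially constructed, $c$ is small, and all the rates involved tend to zero with $N$.
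\end{abstract}

\section{Introduction}
\label{sec:intro}

A blockchain system \cite{nakamoto} reaches agreement only if its peer-to-peer network keeps up with the blocks that its peers mine. The usual remedies for a congested network are to mine more slowly and to add bandwidth. Both presume that a system which copes with one load also copes with every smaller load.

Gopalan, Sankararaman, Walid and Vishwanath \cite{gswv} introduced a stochastic model in which this can be examined. Peers have unit bandwidth and forward blocks oldest first, so that no block arrives before the blocks it references. The system is \emph{stable} if all peers hold the same blocks infinitely often. Those authors show that stability makes the blockchain one-ended. They then invoke the monotone separable framework of Baccelli and Foss \cite{bf} to obtain a critical rate $\mu$, with stability below $\mu$ and instability above it. For a network $H$ on $N$ peers they give the bounds
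\begin{equation}
\frac{\phi_H}{2\log N}\;\le\;\mu\;\le\;\inf_{S}\,|S^C|\,\phi_H^{(S)},
\label{eq:gswv}
\end{equation}
where $\phi_H^{(S)}$ is the conductance of the cut $S$ and $\phi_H$ is its minimum. They pose the improvement of these bounds as an open problem. Gopalan and Stolyar \cite{gs} later showed that the upper bound is exact on the complete network.

In this paper, we show that on general networks the two sides of \eqref{eq:gswv} cannot be brought together, whichever graph parameters replace the conductance. The reason is that the set of stable rates need not be an interval.

\subsection{Contributions of this Paper}

All results concern the model of \cite{gswv} with Poisson arrivals: an undirected, unweighted network, uniform mining, and unit bandwidth at every peer.

\noindent\textbf{Prescribed Stability} -- Take $k$ rates in a geometric progression with a fixed ratio, and any non-empty subset of them. We construct a network on $e^{O(k)}$ peers that is transient at the rates in the subset and positive recurrent at the others (Theorem~\ref{thm:main}). The set of stable rates can thus have $\Omega(\log N)$ components.

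\noindent\textbf{A Limit on Stability Bounds} -- On some networks, every threshold below which the system is stable and every threshold above which it is unstable differ by a factor of at least $N^c$ (Corollary~\ref{cor:gap}). A factor $O(N^2)$ is always attainable, so the worst case is polynomial. It follows that the monotone separability asserted in \cite[Lemma 4]{gswv} does not hold in general. We do not contradict stability below the left side of \eqref{eq:gswv} or instability above its right side.

\noindent\textbf{Forks Caused by Slower Mining} -- The instability affects the ledger itself. In the example with the polynomial gap, the blockchain is one-ended at the larger rate. At the smaller rate it forks permanently with positive probability (Theorem~\ref{thm:fork}).

\subsection{Organization of this Paper}

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:construction} builds the networks, and Section~\ref{sec:analysis} sets out their analysis. Section~\ref{sec:related} covers related work, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

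\section{System Model}
\label{sec:model}

\subsection{Stochastic Network Model}

\noindent\textbf{Arrivals and Communication} -- The peers are the $N\ge2$ vertices of a connected simple graph $H$. Blocks are mined at the points of a Poisson process of rate $\lambda$, each at an independent, uniformly chosen peer. An ordered pair $(p,q)$ of neighbors is a \emph{link}. It \emph{ticks} at the points of an independent Poisson process of rate $1/\deg(p)$. At a tick, $p$ sends $q$ the oldest block that $p$ holds and $q$ lacks, if there is one.

\noindent\textbf{Tree Policy} -- Each new block references one block of greatest height among those held by its miner. The \emph{chain} of a block consists of the block and its ancestors, and its \emph{height} is the length of this chain. Because older blocks are sent first, a peer that holds a block holds its chain. The blocks form a tree $G(\infty)$, rooted at an initial block known to all peers. This tree is locally finite, since a peer gives each block at most one child. A block is \emph{confirmed} if it is an ancestor of all but finitely many blocks. The tree is \emph{one-ended} if any two of its infinite rays share infinitely many blocks.

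\subsection{Stability}

A block is \emph{outstanding} until every peer holds it, and \emph{cleared} afterwards. List the sets of holders of the outstanding blocks in order of age. This list is an irreducible Markov chain on the states reachable from the empty list. The system is \emph{consistent} when the list is empty.

\begin{definition}
The system is \emph{stable} if it almost surely returns to consistency infinitely often, that is, if the Markov chain is recurrent.
\end{definition}

This is the notion used in \cite{gswv}. All our stability results give positive recurrence.

Call a time interval a \emph{sweep} if, for every ordered pair of peers, the links of some path from the first to the second tick in order within the interval. The oldest outstanding block has priority on every link. Hence a sweep clears the block that is the oldest outstanding one at its start.

\begin{proposition}
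\label{prop:trivial}
There is an absolute constant $c_0>0$ such that, on every network, the system is positive recurrent for $\lambda\le c_0N^{-2}$ and transient for $\lambda>2$.
\end{proposition}
\begin{proof}
Any two peers are joined by fewer than $N$ links, each of rate at least $1/N$. By a Chernoff bound and a union bound, an interval of some length $O(N^2)$ is a sweep with probability at least $1/2$. For small $c_0$, a positive number of outstanding blocks then has negative drift over such an interval. Conversely, each block needs $N-1$ transmissions, and the total rate of ticks is $N\le2(N-1)$.
\end{proof}

\begin{remark}
\label{rem:monotone}
Monotone separability requires that delaying an arrival never hastens consistency. With the ticks held fixed, this already fails on a triangle $p,q,r$. Let the links $(p,q)$, $(q,r)$, $(p,r)$, $(p,q)$, $(q,p)$ tick at times $1,3,4,5,6$, respectively. Let block $2$ be mined by $q$ at time $2$. If $p$ mines block $1$ at time $1.5$, the system is consistent at time $6$. If $p$ mines it at time $0.5$, block $1$ takes the tick at time $3$, and $r$ still lacks block $2$ at time $6$. An example of this kind only defeats one coupling. The results below show that the conclusion drawn from monotonicity fails as well.
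\end{remark}

\section{Non-Monotone Stability and One-Endedness}
\label{sec:results}

\begin{theorem}
\label{thm:main}
There are absolute constants $A,C>2$ with the following property. For every $k\ge1$ and every non-empty $S\subseteq\{1,\dots,k\}$, there are a network $H$ on $N$ peers, with $2^k\le N\le C^k$, and a number $\lambda_0>0$ such that, for every $i\in\{0,\dots,k\}$ and every arrival rate in $[\lambda_0A^i,\,2\lambda_0A^i]$, the system is transient if $i\in S$ and positive recurrent if $i\notin S$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{corollary}
\label{cor:gap}
There is an absolute constant $c>0$ such that each of the following holds for infinitely many $N$.
\begin{enumerate}
\item Some network on $N$ peers is transient at a rate $\lambda_1$ and positive recurrent at a rate $\lambda_2\ge N^c\lambda_1$. Consequently, if the system on this network is stable for all $\lambda<\underline\mu$ and unstable for all $\lambda>\overline\mu$, then $\overline\mu\ge N^c\underline\mu$.
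\item On some network on $N$ peers, the set of stable rates has at least $c\log N$ connected components.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $k\ge2$. For the first part, take $S=\{1\}$, $\lambda_1=\lambda_0A$ and $\lambda_2=\lambda_0A^k$. For the second, let $S$ consist of the odd integers up to $k$.
\end{proof}

Dividing the arrival rate by a constant is the same, up to a change of time, as multiplying every bandwidth by that constant. So a stable system can be made unstable by giving every peer at least $N^c$ times more bandwidth.

\begin{theorem}
\label{thm:fork}
Let $S=\{1\}$, and let the peers use the tree policy. The network in Theorem~\ref{thm:main} can be chosen so that, at every rate in $[\lambda_0A,\,2\lambda_0A]$, with positive probability $G(\infty)$ has at least two ends and only finitely many blocks are confirmed.
\end{theorem}

The proof is given in Appendix~\ref{app:fork}. At the larger rate $\lambda_0A^k$, $k\ge2$, the same network is stable. By \cite[Theorem 1 and Lemma 2]{gswv}, which do not use monotone separability, $G(\infty)$ is then almost surely one-ended and has infinitely many confirmed blocks.

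\section{Construction of the Networks}
\label{sec:construction}

The network has one \emph{module} for each $i\in S$. We first describe a module informally.

Most of its blocks are \emph{ballast}. Ballast reaches a central group of peers either over a single link of rate $\nu$ or through a wide bypass. The bypass passes ballast only as far as three rare streams of \emph{express tokens} have all been delivered. Three further rare streams, the \emph{cycle tokens}, inhibit one another in a ring and also inhibit the express streams. One stream inhibits another by letting old ballast onto the other's link, where the ballast takes priority.

When the arrival rate is a moderate multiple of $\nu$, the ring oscillates with a geometrically growing period. At almost all times one express stream is held back, so the bypass is of little use. A released express stream runs ahead, but it cannot pass the newest block mined. When the arrival rate is much larger, that block is far beyond the reach of the cycle tokens, whose speed is limited. After one turn of the ring the bypass overtakes all of them, and the oscillation collapses.

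\subsection{Parameters}

Fix the constants
\[
a=128,\qquad \kappa=2a^2,\qquad \kappa'=1+3a\kappa,\qquad \Gamma=\kappa'+2,\qquad \delta=1/(100\kappa').
\]
Let $A$ be a power of two and put $\Lambda=2A^k$. In the list
\[
\Lambda,\quad f,\quad 1/\eps,\quad 1/\alpha,\quad 1/r,\quad M,\quad 1/\eta,\quad \ell,\quad L,\quad 1/\omega,\quad \Theta,\quad N_0,
\]
each entry after the first is a sufficiently large fixed integer power of its predecessor. The exponents are absolute constants, and $A$ is chosen sufficiently large after them. Thus each entry dominates any monomial in the earlier entries that occurs below. Terms that are exponentially small in an entry are smaller than any of the polynomially small terms. The notation $O(\cdot)$ hides absolute constants that do not depend on $A$.

\subsection{Stations, Wires and Lanes}

We measure time in units of $\Theta$, so a link out of $p$ ticks at rate $\Theta/\deg(p)$. The peers are partitioned into \emph{stations}. A station consists of a binary tree of logarithmic depth, whose vertices are \emph{plain peers}, together with some \emph{hubs}.

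A \emph{wire} $U\Rightarrow V$ with return rate $\theta$ is a new hub of $V$, joined to one plain peer of $U$ and to $\Theta/\theta-1$ plain peers of $V$. No plain peer is joined to two hubs. The link from the hub to $U$ ticks at rate $\theta$, and we call it \emph{slow}. All other links are \emph{fast}. A link out of a plain peer ticks at rate at least $\Theta/4$, and the links from a hub into its own station have total rate at least $\Theta/2$.

A \emph{lane} $U\to V$ of rate $\theta$ is the slow link of a wire $V\Rightarrow U$ with return rate $\theta$. Every wire that does not belong to a lane has return rate $\omega^4$, and its slow link is a \emph{leak}.

A \emph{source} of share $\theta$ is a station with $\theta N_0$ plain peers. Every other station has $\Theta^2$ plain peers, which is enough to attach the hubs. We let each peer mine at rate $\lambda/N_0$, with $1\le\lambda\le\Lambda$. In the original units, the block arrival rate is then $\lambda_0\lambda$, where $\lambda_0=N/(N_0\Theta)$. From now on $\lambda$ is this normalized rate.

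The \emph{position} of a block is $\lambda$ times its mining time. The positions of the blocks mined by the plain peers of a source of share $\theta$ form a Poisson process of intensity $\theta$.

\subsection{Modules}

The module for $i\in S$ has the parameter $\nu=A^i/16$ and the following parts. The index $j$ is always taken modulo $3$.

\noindent\textbf{Delay Line} -- Stations $Z_0\to Z_1\to\dots\to Z_{2L}$ are joined by lanes of rate $R=1/\alpha$. We write $Z=Z_0$, $Z'=Z_L$ and $Z''=Z_{2L}$. The station $Z''$ is common to all modules, and they share nothing else.

\noindent\textbf{Sources} -- There are $M$ ballast sources of share $1/M$ and six token sources $C_1,C_2,C_3,E_1,E_2,E_3$ of share $\alpha$. There are also two \emph{pools} $P_1,P_2$ of share $128\alpha$, which matter only for Theorem~\ref{thm:fork}. Each source receives a wire from $Z''$.

\noindent\textbf{Base Lane} -- A station $X$ receives a wire from every source. There is a lane $X\to Z$ of rate $\nu$.

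\noindent\textbf{Token Lanes} -- For each token source $K$, a station $X_K$ receives a wire from $K$. There is a lane $X_K\to Z$ of rate $\alpha v_K$, where $v_{C_j}=a\nu$ and $v_{E_j}=f$.

\noindent\textbf{Barriers} -- A barrier is specified by a set $\mathcal K$ of token sources, a \emph{control} station $Y$ and a \emph{target} station. It consists of $M$ lanes $U_m\to V_m$ of rate $r$, on $2M$ new stations. The station $U_m$ receives wires from the $m$-th ballast source and from the sources in $\mathcal K$. The station $V_m$ receives a wire from $Y$ and sends a wire to the target. The module has ten barriers:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Tokens $\mathcal K$ & Control & Target & \\
\hline\hline
$\{C_{j+1}\}$ & $Z'$ & $X_{C_j}$ & $j=1,2,3$\\
$\{E_{j+1}\}$ & $Z'$ & $X_{C_j}$ & $j=1,2,3$\\
$\{C_{j+1}\}$ & $Z''$ & $X_{E_j}$ & $j=1,2,3$\\
$\{E_1,E_2,E_3\}$ & $Z'$ & $Z$ & the bypass\\
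\hline
\end{tabular}
\end{center}
We say that $K'$ \emph{inhibits} $K$ if some barrier has tokens $\{K'\}$ and target $X_K$. A barrier lane is much faster than its own ballast stream and much slower than a token stream. A barrier therefore passes ballast about as far as its tokens have reached the control.

The resulting graph is simple and connected, and every station can be reached from $Z''$ along wires. It has at most $L^2$ stations and wires, and $N_0\le N=O(kN_0)$. Since $N_0$ is a fixed power of $\Lambda$, we have $2^k\le N\le C^k$.

\section{Stability Analysis}
\label{sec:analysis}

\subsection{Reduction to an Ideal Network}
\label{sec:reduction}

In the \emph{ideal network}, each station holds one set of blocks, wires copy blocks instantly, leaks are absent, and only the plain peers of sources mine. At each tick, a lane sends the oldest block that its tail holds and its head lacks. A block that reaches $Z''$ is at once held everywhere, so the modules do not interact.

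An \emph{event} is the mining of a block or a tick of a slow link. Divide time into \emph{slots} of length $\sigma=\Theta^{-1/2}$. A slot is \emph{calm} if it contains no event and if, whenever fast links lead from $p$ to $q$, the links of some fast path from $p$ to $q$ tick in order within the slot. Let $Q_0$ be the initial number of outstanding blocks, and put
\[
Q_m=\bigl(Q_{m-1}+\#\{\text{events in slot }m\}-\mathbf 1\{\text{slot }m\text{ is calm}\}\bigr)^+.
\]
An event in slot $m$ is \emph{isolated} if it is the only one there, $Q_{m-1}=0$, and slot $m+1$ is calm. The following events are \emph{faults}:
\begin{enumerate}
\item an event that is not isolated;
\item a tick of a leak;
\item mining by a peer that is not a plain peer of a source;
\item a tick of the first lane of either half of a delay line, after which the other lanes of that half tick in order within time $4\ell$.
\end{enumerate}

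We study the system from a chosen \emph{origin} of time, which we relabel $0$. Positions are measured from this origin.

\begin{definition}
A scale $T\ge\ell/\omega$ is \emph{typical} if the following hold.
\begin{itemize}
\item[(T1)] There are at most $\omega T$ faults in $[0,T/\omega]$.
\item[(T2)] Let $\Pi$ be the ticks of a lane in $[0,\Gamma T]$, or the positions of a source in $[0,\lambda\Gamma T]$, and let $\theta$ be its intensity. Then $\bigl|\Pi(I)-\theta|I|\bigr|\le\omega T$ for every interval $I$. Also, $\sum_I\bigl|\Pi(I)-\theta|I|\bigr|\le\eta T/2$ for every family of at most $2\Gamma T/\ell$ disjoint intervals.
\item[(T3)] Every interval $I\subseteq[T,T/\omega]$ with $|I|\ge\eps T$ contains at least $|I|/(4L^2)$ disjoint sweeps.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:typical}
If the system starts empty at the origin, then almost surely every sufficiently large scale is typical. If it starts with $n$ outstanding blocks, and $c_1\ge1$ and $c_2>0$ are fixed, then the scale $c_2n$ is typical for the origin $c_1n$ with probability tending to $1$ as $n\to\infty$, uniformly in the initial state.
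\end{lemma}

Call a block \emph{regular} if it is mined after the origin and is never mined or sent at a fault. We write $Y(t)$ for the set of regular blocks of a given module in station $Y$ at time $t$, as computed in the ideal network of the next lemma.

\begin{lemma}
\label{lem:ideal}
Let $T$ be typical, and suppose that all blocks mined before the origin are cleared by time $T$.
\begin{enumerate}
\item The regular blocks evolve as in the ideal network, started empty and driven by a subset of the ticks and arrivals. Each step of the ideal network is completed in $H$ within two slots and before the next event.
\item At most $\omega T$ of the blocks mined in $[0,\Gamma T]$ are not regular.
\item The retained arrivals, and the retained ticks in $[T,\Gamma T]$, satisfy (T2) with the bounds $3\omega T$ and $\eta T$. For the retained ticks in $[0,\Gamma T]$, these bounds hold for the positive parts $(\Pi(I)-\theta|I|)^+$.
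\item In each module, $Z'(t)\subseteq Z(t-4\ell)$ and $Z''(t)\subseteq Z'(t-4\ell)$.
\end{enumerate}
The conclusions persist if some ticks of slow links in $[0,T]$ are erased from a realization for which $T$ is typical.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reduction}.

\subsection{Dynamics of a Module}
\label{sec:fronts}

For the rest of this section, assume the hypotheses of Lemma~\ref{lem:ideal}, possibly with erased ticks. We fix one module and consider only its regular blocks, in the ideal network. A block is \emph{delivered} once it is in $Z$. By induction on events, every station holds an initial segment of the blocks of each source. We use the following quantities.
\begin{itemize}
\item $z(t)$ is the position of the oldest ballast block that is mined but undelivered at time $t$, or $\lambda t$ if there is none.
\item $K_Y(t)$ is the position of the youngest block of the token source $K$ in station $Y$, or $0$ if there is none. We write $K(t)=K_Z(t)$. The \emph{lead} of $K$ is $b_K(t)=(K(t)-z(t))^+$.
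\item A \emph{gain} is the delivery of a token whose position exceeds the current value of $z$. We let $g_K(s,t)$ be $1/\alpha$ times the number of gains of $K$ in $(s,t]$.
\item \emph{Round} $n$ is the interval $(t_{n-1},t_n]$, where $t_n=n\ell$. It is \emph{dirty} for a barrier with tokens $\{K'\}$ and control $Y$ if $K'_Y(t_n)\ge z(t_{n-1})$. We let $d_K(s,t)$ be the total length of the rounds in $[s,t]$ that are dirty for some barrier with target $X_K$.
\end{itemize}
The functions $z$ and $K_Y$ are non-decreasing, right-continuous and at most $\lambda t$.

We write $x\lesssim y$ if $x\le y+O(f^{O(1)}\eps T)$. Each argument below combines a bounded number of such inequalities, so the errors are far smaller than $\delta T$.

\begin{lemma}
\label{lem:rules}
The following hold whenever $s\le t$ and $s$, $t$ and the shifted times that appear lie in $[T,\Gamma T]$.
\begin{itemize}
\item[(F1)] $z(t)\gtrsim\min\{z(s)+\nu(t-s),\ \lambda t\}$.
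\item[(F2)] $z(t+2\eps T)\gtrsim\min_jE_j(t)$.
\item[(F3)] $z(t)\lesssim z(s)+\nu(t-s)+b_{E_j}(s)+g_{E_j}(s,t)$ for each $j$.
\item[(F4)] $K(t)\lesssim\max\{K(s),z(t)\}+g_K(s,t)$, and $g_K(s,t)\lesssim v_K(t-s)$.
\item[(F5)] $C_j(t)\lesssim\max_{0\le u\le t}\{z(u)+a\nu(t-u)\}$.
\item[(F6)] If $v_K\ge\lambda$, $t\ge s+\eps T$ and $d=d_K(s,t)$, then
\[
K(t)\gtrsim\min\bigl\{z(s)+v_K(t-s-d),\ \max\{\lambda s,\ \lambda t-v_Kd\}\bigr\}.
\]
\item[(F7)] $\nu\,d_K(s,t)\lesssim\sum\bigl(b_{K'}(s)+g_{K'}(s,t)\bigr)$, summed over the $K'$ that inhibit $K$.
\item[(F8)] If $K'$ inhibits $K$ and $K'(u-2\eps T)\ge z(u)+\eps T$ for all $u\in[s+2\eps T,t)$, then $g_K(s,t)\lesssim0$.
\item[(F9)] $g_{C_j}(s,t)\lesssim a\nu\bigl(t-s-d_{E_j}(s,t)\bigr)$.
\item[(F10)] All but $O(L\omega)T$ of the blocks with position below $z(t)$ are in $Z''$ at time $t+2\eps T$.
\end{itemize}
\end{lemma}

The proof is given in Appendix~\ref{app:rules}. Rule (F9) is the reason for using two different controls. It says that a cycle stream can gain only while the corresponding express lane is free, even if all leads are small compared with $T$.

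\subsection{Recovery and Oscillation}
\label{sec:regimes}

The next two lemmas use only the rules (F1)--(F9).

\begin{lemma}
\label{lem:recover}
If $\lambda\le\nu/2$ or $\lambda\ge A\nu$, then $z\bigl((\Gamma-\tfrac14)T\bigr)>\lambda(\Gamma-\tfrac12)T$.
\end{lemma}

Call a time $t$ a \emph{$j$-checkpoint} if
\[
C_j(t)\ge\lambda t-\delta\nu t,\qquad \max\{C_{j+2}(t),E_{j+2}(t)\}\le z(t)+\delta\nu t,\qquad z(t)\le3\nu t.
\]

\begin{lemma}
\label{lem:oscillate}
Let $16\nu\le\lambda\le32\nu$. If $T$ is a $j$-checkpoint, then there is a $(j+1)$-checkpoint $T'\in[13T,36T]$, and $z(t)\le4\nu t$ for all $t\in[T,T']$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:regimes}. Lemma~\ref{lem:recover} halves the age of the backlog, and iterating it gives positive recurrence. Iterating Lemma~\ref{lem:oscillate} keeps the system inconsistent forever.

\section{Related Work}
\label{sec:related}

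\noindent\textbf{Dissemination with Limited Bandwidth} -- The closest work is \cite{gswv} and its sequel by Gopalan and Stolyar \cite{gs}. The sequel proves that oldest-first gossip attains the cut bound on symmetric complete networks and on networks with unique paths. It also gives a three-node network with a single source that falls short of the cut bound, because parallel links spend ticks on the same block. Our barriers amplify this duplication. That example does not exhibit a stable rate above an unstable one. Sending a random useful block attains the cut bound on every network \cite{mtgr,gs}, so its stable rates do form an interval, but it can deliver a block before its references. Sinha, Paschos, Li and Modiano \cite{splm} show that in-order delivery can lose throughput on networks with cycles.

\noindent\textbf{Non-Monotone Queueing Networks} -- Instability through growing oscillations goes back to Lu and Kumar \cite{lk} and to Rybko and Stolyar \cite{rs}. Non-monotone stability is known in other models. Dumas \cite{dumas} and Ye \cite{ye} find it in priority networks, and Feige \cite{feige} finds it under a greedy adaptive routing protocol. Gamarnik and Katz \cite{gk} use priority queues as logical components. We borrow this idea and the growing oscillation, and the ring of three inhibitors is the ring oscillator of digital circuits.

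Those constructions choose routes, priorities or routing rules. Here only the graph can be chosen: all peers mine equally, all have the same bandwidth, and every block must reach every peer. Moreover, priority is by age, which in networks with fixed routes ensures stability at every subcritical load \cite{andrews,bramson}. We know of no earlier example of non-monotone stability for the model of \cite{gswv}.

\section{Concluding Remarks}
\label{sec:conclusion}

For oldest-first gossip on a general network, the largest stable rate and the rate up to which stability is guaranteed are different quantities, and their ratio can be polynomial in the number of peers. A successful test at a high block rate therefore does not certify lower rates.

Our networks are large and have hubs of high degree, and we have made no attempt to optimize $c$. We do not know the best exponent, which Proposition~\ref{prop:trivial} bounds by $2$. We also do not know whether a critical rate always exists on regular networks or on networks of bounded degree.

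\appendix

\section{Proofs from Section~\ref{sec:reduction}}
\label{app:reduction}

\subsection{Proof of Lemma~\ref{lem:typical}}

\begin{proof}
\emph{(T1).} The total rate of events is at most $1/\omega$. If fast links lead from $p$ to $q$, they do so in $O(L^2\log N)$ steps of rate at least $\Theta/4$. Here a step from a hub into its station may use any of the available links. By a Chernoff bound and a union bound over pairs, a slot fails to be calm with probability at most $\sigma/\omega+N^2e^{-\Omega(\sqrt\Theta)}=O(\sigma/\omega)$.

The chain $(Q_m)$ is therefore positive recurrent. Balancing its increments and decrements shows that $Q_m>0$ with stationary probability $O(\sigma/\omega)$. The slots are independent, so events that are not isolated have long-run rate $O(\sigma/\omega^2)\le\omega^3$.

Leaks tick at total rate at most $L^2\omega^4$. Faults of the third kind have rate at most $\Lambda\Theta^3/N_0$. Faults of the fourth kind have rate at most
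\[
2kR\;\mathbb P\bigl(\mathrm{Poisson}(4R\ell)\ge L-1\bigr)\le2kR\,2^{-L}.
\]
By the ergodic theorem, if $Q_0=0$, the number of faults grows at a deterministic asymptotic rate $O(\omega^3)<\omega^2$. If $Q_0=n$, then with probability tending to $1$ the chain $(Q_m)$ hits $0$ before time $n$. From then on it agrees with the chain started at $0$. This gives (T1) in both cases.

\emph{(T2).} The first bound is the functional law of large numbers. For the second, note that every intensity is at most $R$, and cut the range of $\Pi$ into cells of length $\sqrt\ell$. The absolute deviation of the count in one cell has mean at most $\sqrt R\,\ell^{1/4}$. By the law of large numbers, these deviations sum to $O(\Lambda\sqrt R\,\ell^{-1/4})T$.

For a family of disjoint intervals, the pieces lying in one cell contribute at most the deviation of that cell, plus $2R\sqrt\ell$ if the cell contains an endpoint. At most $4\Gamma T/\ell$ cells contain an endpoint. The total is $O(\Lambda R\,\ell^{-1/4})T\le\eta T/2$.

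\emph{(T3).} From any station, wires and at most $2L+2$ lanes lead to $Z''$, and wires lead from there to any station. Any two peers are thus joined by $O(L\log N)$ steps of rate at least $r$. An interval of length $L^2$ is then a sweep with probability at least $1/2$, and the functional law of large numbers gives (T3).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ideal}}

\begin{proof}
Call a block \emph{settled} if its set of holders is closed under fast links. A settled block is held by whole stations and is never sent on a fast link. An event unsettles at most one block. In a calm slot, the oldest unsettled block has priority on all fast links, so it becomes settled. Hence at most $Q_m$ blocks are unsettled at the end of slot $m$. In particular, all blocks are settled just before an isolated event, and again by the end of the next slot, with no event in between.

Discard all faults and all events that mine or send a block that is not regular. At a retained tick of a lane, all blocks are settled. The lane either sends nothing or sends a regular block, which is then the oldest regular block that its tail holds and its head lacks. Before the next event, this block spreads to exactly the stations reachable along wires. The same is true of a newly mined regular block. Regular blocks move in no other way. This proves the first part.

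By (T1) and (T2), $O(k\Lambda)T$ blocks are mined in $[0,\Gamma T]$. By (T3), they are all cleared by time $T/\omega$, and a cleared block is never sent again. Each fault involves at most one block, so (T1) gives the second part.

A lane sends each block at most once, and blocks mined before the origin are not sent after time $T$. So a lane loses at most $2\omega T$ ticks in $[T,\Gamma T]$, and a source loses at most $\omega T$ arrivals. This gives the third part.

A regular block of the module can reach $Z'$ only by crossing the first half of its delay line in order, and $Z''$ only by then crossing the second half. It is never sent at a fault of the fourth kind, which gives the fourth part.

Finally, erasing slow ticks in $[0,T]$ can only decrease $(Q_m)$ and creates no new fault. It preserves the upper bounds on ticks, and it changes no ticks or sweeps after time $T$. The proof uses nothing else.
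\end{proof}

\section{Proofs from Section~\ref{sec:fronts}}
\label{app:rules}

We use the third part of Lemma~\ref{lem:ideal} throughout to convert between counts and lengths. Every set to which we apply it is a union of at most $2\Gamma T/\ell$ intervals. The error in a count is $\eta T$ for one source or lane, and $M\eta T$ for all the ballast. Rounds cut by the ends of a time interval contribute $O(\ell)=O(\omega T)$, which we absorb into the errors.

\subsection{Barriers and the Delay Line}

For a barrier with tokens $\mathcal K$ and control $Y$, put $y(t)=\min_{K\in\mathcal K}K_Y(t)$. Its $m$-th lane can send exactly those mined blocks of the $m$-th ballast source and of the sources in $\mathcal K$ that are not in $Y$ and that it has not already sent.

A block is \emph{early} if some lane of the barrier sends it in a round $n$ and its position exceeds $y(t_n)$. A round $n$ in $[T,\Gamma T]$ is \emph{late} if some ballast block with position at most $y(t_{n-1})$ is not in the target at time $t_n$.

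\begin{lemma}
\label{lem:barrier}
For each barrier, at most $\alpha^2T$ blocks are early in $[0,\Gamma T]$, and the late rounds have total length at most $\alpha^2T$. A token that is not early has already been delivered whenever the barrier sends it.
\end{lemma}
\begin{proof}
Let $S_m(n)$ be the number of retained ticks of lane $m$ in round $n$.

Let $p_n$ be the largest position sent by any lane of the barrier up to time $t_n$, or $0$ if nothing has been sent. The intervals $I_n=(\max\{y(t_n),p_{n-1}\},\,p_n]$ are disjoint. They contain every early block: if $y(t_n)<x\le p_n$, and $n'\le n$ is the first index with $p_{n'}\ge x$, then $x\in I_{n'}$.

Suppose that $I_n$ is non-empty, and let $K$ attain the minimum in $y(t_n)$. The blocks of $K$ in $I_n$ are outside $Y$ throughout round $n$, and no lane sent them before that round. The lane that sends position $p_n$ must therefore send all of them in round $n$. Their number is at most
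\[
\max_mS_m(n)\le r\ell+\sum_m(S_m(n)-r\ell)^+.
\]
Summing over $n$ gives $\alpha\sum_n|I_n|=O(r+M\eta)T$. So the intervals $I_n$ contain $O((r+M\eta)/\alpha)T\le\alpha^2T$ blocks.

A token that is sent in round $n$ and is not early has position at most $y(t_n)$. It lies in $Y(t_n)\subseteq Z(t_n-4\ell)$, so it was delivered before the round began.

Now let $u(t)$ be the smallest position that some lane of the barrier could send at time $t$, or $\lambda t$ if there is none. This function is non-decreasing. If round $n$ is late, then $u(t_n)\le y(t_{n-1})\le\lambda t_{n-1}$. Let lane $m$ attain $u(t_n)$. That lane has a block to send throughout round $n$, and everything it sends has position in $[u(t_{n-1}),u(t_n))$. None of these blocks is a token, since its tokens up to position $y(t_{n-1})$ are already in $Y$. So $S_m(n)$ is at most the number of blocks of the $m$-th ballast source in that interval. Summing over the late rounds, and bounding the deviations by their sum over all $m$, gives
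\[
r\cdot(\text{total length of the late rounds})\le\lambda\Gamma T/M+2M\eta T\le r\alpha^2T.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:line}
For $T\le s\le\Gamma T-\eps T$, all but $O(L\omega)T$ of the blocks of $Z(s)$ are in $Z''(s+\eps T)$.
\end{lemma}
\begin{proof}
The sets $Z_m(t)$ decrease in $m$. Put $\chi_m(t)=|Z_m(t)|-Rt$ and $J=[s,s+\eps T]$. For $t\in J$, consider the last tick in $(s,t]$ at which the lane $Z_{m-1}\to Z_m$ has nothing to send, if there is one. At that tick $Z_m=Z_{m-1}$, and each later tick adds a block to $Z_m$. Hence
\[
\inf_J\chi_m\ge\min\{\inf_J\chi_{m-1},\,-Rs\}-3\omega T.
\]
The module has at most $2\lambda\Gamma T<R\eps T$ blocks, so $\inf_J\chi_0\le-Rs$. By induction, $\inf_J\chi_{2L}\ge\inf_J\chi_0-6L\omega T$. At a time $t\in J$ where $\chi_0$ is within $1$ of its infimum, $|Z(t)\setminus Z''(t)|\le6L\omega T+1$.
\end{proof}

By Lemma~\ref{lem:line}, $K_Y(s+\eps T)\ge K(s)-\eps T$ for both controls $Y$. By Lemma~\ref{lem:barrier}, some round in the interior of $[s+\eps T,s+2\eps T]$ is not late. So, for every barrier,
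\begin{equation}
\text{all ballast up to position }\min_{K\in\mathcal K}K(s)-\eps T\text{ is in the target before time }s+2\eps T.
\label{eq:fill}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rules}}

\begin{proof}
We begin with three observations.

\emph{(O1) The base lane.} It always sends the oldest undelivered block, so it makes no gain. Only $O(\alpha\Lambda)T$ blocks are not ballast. Hence all blocks with position below $z(t)$ are delivered by time $t+\eps T$, and $K(t+\eps T)\gtrsim z(t)$ for every token source $K$.

\emph{(O2) Gains.} By Lemma~\ref{lem:barrier}, a token that is delivered neither by its own lane nor by the base lane is early for some barrier. So all but $10\alpha^2T$ gains of $K$ are made by the lane $X_K\to Z$. That lane makes no gain when $X_K$ holds the oldest undelivered ballast block, or when there is no such block.

\emph{(O3) Positions covered by a lead.} Let $\Omega_K(s,t)$ be the union of the intervals $[z(u),K(u)]$, taken over $u=s$ and all ends of rounds $u\in[s,t]$. Each block of $K$ in this set either lies in $[z(s),K(s)]$ or is a gain in $(s,t]$. Hence
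\[
|\Omega_K(s,t)|\lesssim b_K(s)+g_K(s,t).
\]

\emph{(F1).} Let $u$ be the last tick of the base lane in $(s,t]$ just before which no ballast is undelivered, or $s$ if there is none. Every later tick of the base lane up to time $t$ delivers either a block that is not ballast or ballast with position in $[z(u),z(t))$. So $z(t)\gtrsim z(u)+\nu(t-u)$, where $u=s$ or $z(u)=\lambda u$. In the second case, $\lambda u+\nu(t-u)$ is at least $\lambda t$ if $\lambda\le\nu$, and at least $z(s)+\nu(t-s)$ if $\lambda\ge\nu$.

\emph{(F2) and (F10).} The first is \eqref{eq:fill} for the bypass. The second follows from (O1) and Lemma~\ref{lem:line}.

\emph{(F3).} We count the ballast with position in $[z(s),z(t))$, all of which is delivered by time $t$. The base lane delivers such blocks only after time $s$, so it accounts for at most $\nu(t-s)+\eta T$ of them. The token lanes account for $O(\alpha f)T$, and at most $\alpha^2T$ are early for the bypass.

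Each remaining block is delivered by the bypass in some round $n$. Its position is at least $z(t_{n-1})$ and at most $y(t_n)\le E_j(t_{n-1})$. It therefore lies in $[z(u),E_j(u)]$ for $u=\max\{s,t_{n-1}\}$. Now apply (O3).

\emph{(F4).} The blocks of $K$ with position in $(\max\{K(s),z(t)\},K(t)]$ are gains in $(s,t]$. The second inequality follows from (O2). It uses only upper bounds on ticks, so it also holds for $0\le s<T$.

\emph{(F5).} Let $u\le t$ be the last time at which a block of $C_j$ is delivered without being a gain, or $0$ if there is none. Then $C_j(u)\le z(u)$, and $C_j(t)\lesssim C_j(u)+g_{C_j}(u,t)\lesssim z(u)+a\nu(t-u)$.

\emph{(F6).} Suppose that round $n$ is not dirty for any barrier with target $X_K$. Consider a block that such a barrier has sent by time $t_n$ and that is not early. If it is ballast, its position is below $z(t_{n-1})$, so it was delivered before the round. If it is a token, it was delivered before it was sent. So in round $n$ the lane $X_K\to Z$ sends only blocks of $K$ and early blocks.

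Let $u$ be the last tick of this lane in $(s+\eps T,t]$ that finds no undelivered block of $K$, or $s+\eps T$ if there is none. Counting the later ticks in rounds that are not dirty gives
\[
K(t)\gtrsim K(u)+v_K(t-u-d)^+.
\]
If $u=s+\eps T$, then $K(u)\gtrsim z(s)$ by (O1). Otherwise $K(u)\gtrsim\lambda u$, and $\lambda u+v_K(t-u-d)^+\ge\max\{\lambda s,\lambda t-v_Kd\}$ because $v_K\ge\lambda$.

\emph{(F7).} It suffices to treat one barrier, with tokens $\{K'\}$. Let round $n$ be dirty for it, with $s\le t_{n-2}$ and $t_n\le t$. By the fourth part of Lemma~\ref{lem:ideal},
\[
z(t_{n-1})\le K'(t_{n-2})\le\lambda t_{n-2}.
\]
So $J_n=[z(t_{n-2}),z(t_{n-1}))$ is contained in $\Omega_{K'}(s,t)$. Also, a ballast block with position $z(t_{n-1})$ is mined but undelivered throughout round $n-1$. Hence every tick of the base lane in round $n-1$ delivers either ballast in $J_n$ or a block that is not ballast. The intervals $J_n$ are disjoint. Summing over the dirty rounds shows that $\nu$ times their total length is $\lesssim|\Omega_{K'}(s,t)|$, and (O3) applies.

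\emph{(F8).} By \eqref{eq:fill}, all ballast up to position $z(u)$ is in $X_K$ before time $u$, for each $u\in[s+2\eps T,t)$. By (O2), the lane $X_K\to Z$ makes no gain at these times. The rest of $(s,t]$ is covered by (F4).

\emph{(F9).} Write $K'=C_{j+1}$, and let round $n$ be dirty for the barrier with target $X_{E_j}$. The control of that barrier is $Z''$, so
\[
K'_{Z'}(t_{n-3})\ge K'_{Z''}(t_n)\ge z(t_{n-1}).
\]
Now consider the barrier with tokens $\{K'\}$, control $Z'$ and target $X_{C_j}$. Unless round $n-2$ is late for it, all ballast up to position $z(t_{n-1})$ is in $X_{C_j}$ at time $t_{n-2}$. By (O2), the lane $X_{C_j}\to Z$ then makes no gain in round $n-1$. The part of $[s,t]$ not covered by such rounds has length at most $t-s-d_{E_j}(s,t)+\alpha^2T+O(\ell)$. Counting the ticks of the lane in this part gives (F9).
\end{proof}

\section{Proofs from Section~\ref{sec:regimes}}
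\label{app:regimes}

\subsection{Proof of Lemma~\ref{lem:recover}}

\begin{proof}
Put $t^*=(\Gamma-\frac14)T$. If $\lambda\le\nu/2$, then (F1) with $s=T$ gives $z(t^*)\gtrsim\lambda t^*$, which suffices. Assume that $\lambda\ge A\nu$.

\emph{Step 1: small leads cannot hold the ballast back for long.} Let $s\ge T$, $h\ge\delta T$ and $s+\kappa h\le\Gamma T$. We claim that
\begin{equation}
b_{C_j}(s)\le\nu h\ \text{ for all }j\qquad\Longrightarrow\qquad z(s+\kappa h)>\lambda s-h.
\label{eq:window}
\end{equation}
Suppose that the hypothesis holds and the conclusion fails. Put $t=s+(\kappa-1)h$. By (F2) and cyclic symmetry, we may assume that $E_3(t)\lesssim\lambda s-h$. Since $fh$ is much larger than $\lambda\Gamma T$, (F6) forces
\begin{equation}
t-s-d_{E_3}(s,t)\le h.
\label{eq:e3}
\end{equation}
By (F9), $g_{C_3}(s,t)\lesssim a\nu h$. The only inhibitor of $E_2$ is $C_3$, so (F7) gives $d_{E_2}(s,t)\lesssim(a+1)h$. With $s_1=s+(a+3)h$, (F6) now gives $E_2(s_1)\gtrsim\lambda s$.

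The stream $E_2$ inhibits $C_1$, and $z\le\lambda s-h$ up to time $t$. So (F8) gives $g_{C_1}(s_1,t)\lesssim0$, and then (F4) gives $g_{C_1}(s,t)\lesssim a(a+3)\nu h$. The only inhibitor of $E_3$ is $C_1$, so (F7) yields
\[
d_{E_3}(s,t)\lesssim(a^2+3a+1)h.
\]
But \eqref{eq:e3} says that $d_{E_3}(s,t)\ge(2a^2-2)h$. This contradiction proves \eqref{eq:window}.

\emph{Step 2: the ballast overtakes the cycle tokens.} Put
\[
\psi(t)=\max_{0\le u\le t}\{z(u)+a\nu(t-u)\}-z(t).
\]
Then $\psi(0)=0$ and $\psi(t+h)\le\psi(t)+a\nu h$. By (F5), $b_{C_j}(t)\lesssim\psi(t)$.

Suppose that $s\ge T$, $h\ge\delta T$ and $\psi(s)\le a\nu h$, and that $s'=s+\kappa'h\le\Gamma T$. At time $s+h$, every cycle stream has lead at most $3a\nu h$. Applying \eqref{eq:window} at that time, with $3ah$ in place of $h$, gives
\begin{equation}
z(s')>\lambda(s+h)-3ah\ge\lambda s.
\label{eq:catch}
\end{equation}
Since $\lambda\ge A\nu$, $\nu\ge1$ and $A\ge2a(3+\kappa')$, it follows that
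\[
z(s')-a\nu s'>(\lambda-a\nu)s+(\lambda-3a-a\nu\kappa')h\ge(\lambda-a\nu)(s+h/2).
\]
The right side bounds $z(u)-a\nu u$ for all $u\le s+h/2$. So the maximum of $z(u)-a\nu u$ on $[0,s']$ is attained in $(s+h/2,s']$, and $\psi$ vanishes at that point.

Taking $s=h=T$ gives a zero of $\psi$ in $[T,(\Gamma-1)T]$. Taking $h=\delta T$ repeatedly gives further zeros, at successive distances between $\delta T/2$ and $\kappa'\delta T$. One of these zeros $s$ lies in $[t^*-2\kappa'\delta T,\ t^*-\kappa'\delta T]$. By \eqref{eq:catch}, $z(t^*)>\lambda s\ge\lambda(t^*-T/50)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oscillate}}

\begin{proof}
By cyclic symmetry, take $j=1$. Put $\Delta=\delta T$, $s_1=T+\Delta$ and $s_2=T+2\Delta$. Let $u_0$ and $u_1$ be the first times after $T$ at which $z$ reaches $C_1(T)-\eps T$ and $C_1(s_2)-\eps T$, respectively. Since $C_1(s_2)\le\lambda s_2\le33\nu T$, (F1) gives $u_0\le u_1\le35T$.

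\emph{Step 1: $C_1$ holds back $C_3$ and $E_3$.} By (F8), $g_{E_3}(T,u_0)\lesssim0$. The checkpoint conditions and (F3) then give
\[
\lambda T-\nu\Delta\lesssim z(u_0)\lesssim3\nu T+\nu\Delta+\nu(u_0-T).
\]
Hence
\begin{equation}
u_0\ge(\lambda/\nu-3)T\ge13T,\qquad \lambda s_2\le\tfrac32\nu u_0.
\label{eq:long}
\end{equation}
For $u\in[u_0,u_1)$ we have $C_1(u-2\eps T)\ge C_1(s_2)>z(u)+\eps T$. So (F8) applies on all of $[T,u_1]$, and
\[
g_{C_3}(T,u_1)\lesssim0,\qquad g_{E_3}(T,u_1)\lesssim0.
\]
By (F3), $z(t)\le4\nu t$ on $[T,u_1]$. By (F1), $z(s_1)\gtrsim z(T)+\nu\Delta$, so (F4) gives $b_{C_3}(s_1)\lesssim0$ and $b_{E_3}(s_1)\lesssim0$.

\emph{Step 2: $C_2$ and $E_2$ run ahead.} By (F7), both $d_{C_2}(s_1,u_1)$ and $d_{E_2}(s_1,u_1)$ are $\lesssim0$. For $t\in[s_2,u_1]$, (F6) and (F3) give
\[
\min\{C_2(t),E_2(t)\}\gtrsim\min\{z(s_1)+a\nu(t-s_1),\ \lambda t\},\qquad z(t)\lesssim z(s_1)+\nu(t-s_1).
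\]
Together with $z(t)\le4\nu t$, this shows that the hypothesis of (F8) holds for $K'=C_2$ on $[s_2,u_1]$. Since $a\nu\ge4\lambda$, it also shows that
\begin{equation}
\min\{C_2(t),E_2(t)\}\gtrsim\lambda t\qquad\text{for }t\in[2T,u_1].
\label{eq:wall}
\end{equation}

\emph{Step 3: $C_2$ holds back $C_1$ and $E_1$.} Put $T'=u_1+\Delta/4$, so that $13T\le T'\le36T$. Let $t'$ be the first time in $[u_1,T']$ at which $z\ge8\nu u_1$, or $T'$ if there is none. By \eqref{eq:wall}, the hypothesis of (F8) for $C_2$ persists until $t'$. Therefore
\[
g_{C_1}(s_2,t')\lesssim0,\qquad g_{E_1}(s_2,t')\lesssim0.
\]
By (F3) for $E_1$ and by \eqref{eq:long}, $z(t')\lesssim\lambda s_2+\nu t'\le\frac52\nu t'$. So $t'=T'$ and $z(T')\le3\nu u_1$. This gives the bound on $z$ over $[u_1,T']$ and the third condition for a $2$-checkpoint at $T'$.

The first condition follows from \eqref{eq:wall}, because $C_2(T')\gtrsim\lambda u_1\ge\lambda T'-8\nu\Delta$, while $\delta\nu T'\ge13\nu\Delta$.

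\emph{Step 4: the leads of $C_1$ and $E_1$ disappear.} By (F4) and the definition of $u_1$, $b_{C_1}(t)\lesssim0$ for $t\in[u_1,T']$. So (F7) gives $d_{E_3}(u_1,T')\lesssim0$. At time $t=u_1+\Delta/8$, (F6) then gives $E_3(t)\gtrsim\lambda u_1$. We also have $E_2(t)\gtrsim\lambda u_1$ and $E_1(s_2)\le\min\{E_1(t),\lambda u_1\}$. By (F2), $z(T')\gtrsim E_1(s_2)$, and then (F4) gives $E_1(T')\lesssim z(T')$. This is the second condition.
\end{proof}

\section{Proofs from Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let the normalized rate $\lambda$ lie in $[A^i,2A^i]$.

\emph{Positive recurrence for $i\notin S$.} Every module has $\lambda\le\nu/2$ or $\lambda\ge A\nu$. Suppose that $T$ is typical for an origin $o$, and that all blocks mined before $o$ are cleared by time $o+T$. Consider the blocks mined before $o+(\Gamma-\frac12)T$. By Lemma~\ref{lem:recover}, (F10) and Lemma~\ref{lem:ideal}, only $O(kL\omega)T$ of them are outstanding at time $o+(\Gamma-\frac18)T$. They are the oldest outstanding blocks, so the sweeps given by (T3) clear them by time $o+\Gamma T$. The clearing hypothesis therefore holds again for the origin $o+(\Gamma-\frac12)T$ and the scale $T/2$.

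Now start from any state with $n$ outstanding blocks. Constants in this paragraph may depend on $H$. Put $o_0=n$ and $T_0=c_3n$. For a large constant $c_3$, sweeps clear the initial blocks and those mined before $o_0$ by time $o_0+T_0$, with probability $1-o(1)$. Define
\[
o_{m+1}=o_m+(\Gamma-\tfrac12)T_m,\qquad T_{m+1}=T_m/2.
\]
Choose $m_0$, independent of $n$, so that the expected number of blocks mined in a time $T_{m_0}$ is at most $n/4$. By Lemma~\ref{lem:typical}, with probability $1-o(1)$ each $T_m$ with $m<m_0$ is typical for $o_m$. In that case, at the deterministic time $o_{m_0}+T_{m_0}=c_4n$, only blocks mined after $o_{m_0}$ can be outstanding. In every case, the number of outstanding blocks is at most $n$ plus a Poisson variable of mean $O(n)$. Its expectation at time $c_4n$ is thus at most $n/4+o(n)$, uniformly in the initial state.

We conclude with the standard state-dependent form of Foster's criterion \cite{rs,dai}. Let $\mathsf X$ be an irreducible Markov chain with bounded jump rates, and let $\|\cdot\|$ be a non-negative function on its states with finite sublevel sets. If $\mathbb E_x\|\mathsf X(c_4\|x\|)\|\le\|x\|/2$ for all sufficiently large $\|x\|$, then $\mathsf X$ is positive recurrent. We take $\|x\|$ to be the number of outstanding blocks.

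\emph{Transience for $i\in S$.} The module for $i$ has $16\nu\le\lambda\le32\nu$. Start the system empty at the origin. By Lemma~\ref{lem:typical}, we can choose $T_*$ so that, with probability at least $1/2$, every $T\ge T_*$ is typical.

Let $\mathcal E$ be the event that no slow link ticks in $[0,T_*]$, except for the lane $X_{C_1}\to Z$ of this module. It has positive probability. Conditioning on $\mathcal E$ has the same effect on the law as erasing the other slow ticks in $[0,T_*]$. So, with positive probability, $\mathcal E$ occurs and the conclusions of Lemma~\ref{lem:ideal} hold at all scales $T\ge T_*$. We work on this event. The regular blocks, and hence the functions $z$ and $K$, do not depend on the scale.

At time $T_*$, no ballast and no block of $C_3$ or $E_3$ has been delivered. So $z(T_*)\lesssim0$ and $C_3(T_*)=E_3(T_*)=0$. Up to that time, the only regular blocks offered to the lane $X_{C_1}\to Z$ are those of $C_1$. The lane has rate $\alpha a\nu>\alpha\lambda$, satisfies (T2), and loses at most $2\omega T_*$ ticks. Counting ticks from the last one at which it has nothing to send gives $C_1(T_*)\gtrsim\lambda T_*$. Thus $T_*$ is a $1$-checkpoint.

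Repeated use of Lemma~\ref{lem:oscillate} gives checkpoints tending to infinity, and
\begin{equation}
z(t)\le4\nu t\le\lambda t/4\qquad\text{for all }t\ge T_*.
\label{eq:lag}
\end{equation}
Some ballast block is therefore undelivered at every time $t\ge T_*$. With positive probability the system is never consistent after $T_*$, so the chain is transient.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fork}}
\label{app:fork}

\begin{proof}
There is one module. We work on the event of positive probability on which \eqref{eq:lag} was proved. For $t\ge T_*$, we use Lemma~\ref{lem:ideal} at scale $t$ and put $m(t)=128\alpha\lambda t$, the mean number of blocks of one pool. We show that each pool builds only on its own blocks.

\emph{A chain contains few blocks from outside the pools.} Suppose that a regular ballast block is an ancestor of a block mined in a different ballast source. It must have reached that source through $Z''$, which takes time at least $8\ell$. So the regular ballast blocks of a chain that are mined in any one round come from a single source. Up to time $t$, a chain thus contains at most $\lambda t/M+O(M\eta)t$ of them. It also contains at most $6\alpha\lambda t+6\eta t$ regular tokens and at most $\omega t$ blocks that are not regular. In total, at most $m(t)/16$ of its blocks mined by time $t$ are not regular pool blocks.

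\emph{Blocks entering a pool have small height.} Let a block $x$ be sent into the station $P_1$ from another station at a time $t\ge T_*$. There are two ways for this to happen.
\begin{itemize}
\item The block comes along the wire from $Z''$. Then the regular pool blocks in its chain have been delivered. Only the base lane delivers regular pool blocks, so their positions are at most $z(t)$.
\item The block comes along the leak from $X$. The sender holds the undelivered regular ballast block at position $z(t)$, and the receiver lacks it. So $x$ and its whole chain have positions at most $z(t)$.
\end{itemize}
In both cases, \eqref{eq:lag} shows that the chain of $x$ contains at most $m(t)/4+\eta t$ regular blocks of each pool. Hence $x$ has height less than $0.6\,m(t)$.

\emph{Blocks mined in a pool have large height.} Each regular block of $P_1$ is held by the whole station before the next block is mined. The heights of these blocks therefore increase strictly. So a block mined in $P_1$ at a time $t\ge T_*$ has a parent of height at least $0.9\,m(t)$. That parent cannot have entered $P_1$ from another station during $[T_*,t]$. It was therefore mined in $P_1$ or mined before $T_*$.

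By induction, the chain of every block mined in $P_1$ consists of blocks mined in $P_1$ and blocks mined before $T_*$. The same holds for $P_2$. Both pools mine infinitely many blocks, so every confirmed block was mined before $T_*$, and there are finitely many such blocks.

Finally, the chains of the blocks of each pool form an infinite, locally finite subtree of $G(\infty)$. By K\"onig's lemma, each subtree contains an infinite ray. The two rays share only blocks mined before $T_*$, so $G(\infty)$ has at least two ends.
\end{proof}

\end{document}
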